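# ONE RECORDED TRACE GIVES THE OPTIMAL ONE-THIRD GUARANTEE FOR CAUSAL ENERGY HARVESTING MIMO BROADCASTING OVER INDEPENDENT EPOCHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much of the offline throughput a causal energy harvesting transmitter can guarantee when the energy and channel states are independent across epochs. Their distributions may be unknown and non-identical. For a multi-input multi-output (MIMO) broadcast channel with circuit power, any battery capacity and any initial charge, one independent recorded trace of the process suffices to give every user exactly one third of its expected offline throughput. No causal policy can guarantee more, even with known distributions. If the per-epoch limits on harvest and consumption add up to $d$ and the initial charge is $kd$ with $k\ge 1/2$, one trace yields a fraction $(1+\sqrt{2/k})^{-2}$ of the optimum, and this loss has optimal order. The one-third guarantee also holds for any number of centrally scheduled transmitters with separate finite batteries, provided that these start at least half full and that silencing a transmitter does not harm the others.

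***Index Terms***— Energy harvesting, broadcast channel, circuit power, online scheduling, prophet inequality.

## 1. INTRODUCTION

A transmitter powered by harvested energy must decide how much to spend before it sees the next recharge or the next channel. When the whole future is known, the best schedule is well understood for fading links [1] and for links with circuit power [2, 3]. Nan, Chen and Wang [4] computed it for time-varying MIMO broadcast channels with a finite battery and circuit power. They proposed it as a benchmark for practical schemes, and compared it with a causal heuristic by simulation. This raises two questions. What fraction of the benchmark can be guaranteed causally? Can the offline algorithm itself be turned into a policy that guarantees it?

Constant-factor guarantees are known for i.i.d. arrivals over a static channel [5–7]. For fading channels, online rules have been derived by Lyapunov optimization [8] and from the offline water-levels [9]. If nothing is known about the inputs, the best ratio deteriorates linearly in the number of slots [10].

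The closest results are prophet inequalities. With known distributions, a sharp factor 3 appears in betting on increments [11] and in trading with initial capital [12]. For trading with separate buyers and sellers and a store of unit capacity, the factor 22 of [13] was recently improved to 3 in [14], which also treats large stores. These trading results need initial stock. A second line of work replaces the distributions by one sample. It achieves the optimal fraction 1/2 for one item [15], matroids [16] and XOS auctions [17, 18], where the supply is fixed in advance.

In this paper, we obtain the sharp constant for a randomly replenished battery from one sample. We assume throughout that the states of different epochs are independent.

- One recorded trace turns any offline scheduler into a causal policy that gives each user 1/3 of its expected throughput in every epoch. The battery may start empty. The fraction is 1/2 if the arrivals are deterministic, or if the channels and epoch lengths are (Theorem 1).
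- With bounded harvest and consumption per epoch, the loss relative to the optimal scheduler decays as the inverse square root of the initial charge, uniformly in the horizon (Theorem 2).
- The fraction 1/3 extends to centrally scheduled networks whose finite batteries start at least half full, if silencing a transmitter does not harm the others. This policy calls the offline scheduler twice per epoch on average (Theorem 3).
- The constants 1/3 and 1/2 and the square-root order are optimal, even with known distributions (Theorem 4).

To our knowledge, the 1/3 guarantee for an arbitrary initial charge is new even with known distributions.

We borrow several ideas. Overwriting a stored sample while preserving its law comes from [16]. Theorem 3 uses the reshuffling of past observations from [17, 18], and it spends in proportion to the battery level as in [5]. Our main new tool is a virtual transmitter that moves between an empty battery, the offline battery level and the largest reachable level by fair gambles. On-off operation lets the real transmitter carry out the average of its actions.

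Section 2 sets up the model. Section 3 constructs the broadcasting policies, and Section 4 treats networks. Section 5 gives the matching examples, and Section 6 concludes.

## 2. MODELING PRELIMINARIES

A transmitter serves $K$ users over epochs $i=1,\dots,N$, with any numbers of antennas. The state of epoch $i$ is $\xi_i=(E_i,\mathcal H_i,L_i)$. It consists of the energy arriving at the start of the epoch, the channel matrices and the epoch length. A *trace* is a sequence of $N$ states.

### 2.1. Circuit Power and Actions

Let $\mathcal C(P;\mathcal H)$ be the broadcast capacity region at transmit-power $P$. As in [4], the circuit consumes $\alpha>0$ Watts while on and nothing while off. An *action* is a pair $(x,\boldsymbol r)$ of energy spent and bits delivered to the users. The available actions are

$$\mathcal A(\xi_i)=\big\{\big((P+\alpha)l,\ l\boldsymbol\rho\big):\ 0\le l\le L_i,\ P\ge0,\ \boldsymbol\rho\in\mathcal C(P;\mathcal H_i),\ (P+\alpha)l\le X\big\}.$$

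Here $X\in(0,\infty]$ is an optional cap on the energy per epoch. The model of [4] has $X=\infty$.

By time sharing, the achievable pairs $(P,\boldsymbol\rho)$ form a convex set, so the triples $(l,lP,l\boldsymbol\rho)$ form a convex cone. Hence $\mathcal A(\xi_i)$ is convex and contains $0$. An average of actions is thus again a single on-off transmission.

For weights $\boldsymbol w\ge0$, let $R(P;\mathcal H)$ be the largest weighted sum-rate at power $P$. It is continuous in $P$ and grows at most logarithmically. The best weighted throughput from energy $x\le X$ is the continuous concave function

$$f_i(x)=x\cdot\max\Big\{\frac{R(P;\mathcal H_i)}{P+\alpha}:\ P\ge0,\ P+\alpha\ge \frac{x}{L_i}\Big\}.\tag{1}$$

### 2.2. Battery and Offline Schedulers

The battery has capacity $B\in(0,\infty]$ and finite initial charge $b_0\in[0,B]$. A *schedule* specifies a credited energy $e_i$ and an action for each epoch, subject to

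$$0\le e_i\le E_i,\qquad (x_i,\boldsymbol r_i)\in\mathcal A(\xi_i),\qquad b_{i-1}+e_i\le B,\qquad b_i:=b_{i-1}+e_i-x_i\ge0.\tag{2}$$

A physical battery stores everything that fits. By induction, it holds at least $b_i$ after epoch $i$. It can therefore execute any schedule, including one that starts from a level below $b_0$.

An *offline scheduler* is a measurable map from traces $z$ to schedules. We write its outputs as $e_i(z),x_i(z),\boldsymbol r_i(z),b_i(z)$. The main example is the algorithm of [4], which maximizes $\sum_i\boldsymbol w\cdot\boldsymbol r_i$.

The level reached by never transmitting is

$$a_0(z)=b_0,\qquad a_i(z)=\min\{B,\ a_{i-1}(z)+E_i(z)\}.$$

It depends only on $z_1,\dots,z_i$. Induction gives

$$b_i(z)+x_i(z)=b_{i-1}(z)+e_i(z)\le a_i(z).\tag{3}$$

### 2.3. Causal Policies

The states $\xi_1,\dots,\xi_N$ are independent, with joint law $\mu=\mu_1\otimes\cdots\otimes\mu_N$. The components of one state may be dependent. The whole state $\xi_i$, including $L_i$, is revealed at the start of epoch $i$.

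The transmitter does not know $\mu$. It has one *recorded trace* $\tilde\xi\sim\mu$, independent of $\xi$. A *causal policy* chooses its action in epoch $i$ from $\tilde\xi$, $\xi_1,\dots,\xi_i$ and private coins, and it never overdraws the battery. We denote its delivered bits by $\boldsymbol r_i^{\rm on}$. Expectations include the recorded trace, and vector relations hold componentwise.

## 3. BROADCASTING WITH ONE RECORDED TRACE

### 3.1. Averaging a Virtual Transmitter

Let $\mathcal D=(\xi,\tilde\xi)$. A *virtual transmitter* produces a credit $\hat e_i$, an action $(\hat x_i,\hat{\boldsymbol r}_i)$ and a level $\lambda_i$ in each epoch. These are functions of $\tilde\xi,\xi_1,\dots,\xi_i$ and private coins, and they are bounded given $\mathcal D$. We require

$$0\le\hat e_i\le E_i,\qquad(\hat x_i,\hat{\boldsymbol r}_i)\in\mathcal A(\xi_i),\qquad\lambda_{i-1}+\hat e_i\le B,\qquad\lambda_i\ge0,\tag{4}$$

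$$0\le\lambda_0\le b_0,\qquad\mathbb E[\lambda_i\mid\mathcal D]=\mathbb E[\lambda_{i-1}+\hat e_i-\hat x_i\mid\mathcal D].\tag{5}$$

Thus it may gamble with its energy, as long as the gambles are fair.

**Lemma 1** *The actions $(\bar x_i,\bar{\boldsymbol r}_i)=\mathbb E[(\hat x_i,\hat{\boldsymbol r}_i)\mid\mathcal D]$ form a causal policy with $\mathbb E\,\boldsymbol r_i^{\rm on}=\mathbb E\,\hat{\boldsymbol r}_i$.*

*Proof.* The conditional expectation averages only over the coins, so it does not depend on $\xi_{i+1},\dots,\xi_N$. The constraints (4) are convex and survive averaging. By (5), the averaged quantities satisfy (2) from an initial level of at most $b_0$. ∎

### 3.2. The One-Third Policy

Fix an offline scheduler. Our virtual transmitter keeps a trace $z$ and a mode $m\in\{0,1,2\}$. Its level after epoch $i$ is

$$\lambda_i=\begin{cases}0,&m=0,\\ b_i(z),&m=1,\\ a_i(z),&m=2.\end{cases}\tag{6}$$

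To act in epoch $i$, it must insert the real state $\xi_i$ into $z$. This can change the offline level $b_{i-1}(z)$, but it changes neither $0$ nor $a_{i-1}(z)$. We therefore let mode 0 make the offline credit and mode 2 make the offline transmission. Two gambles then restore the form (6). We use the convention $0/0=0$.

---

**Algorithm 1** Three-mode virtual transmitter

Set $z=\tilde\xi$ and draw $m$ uniformly from $\{0,1,2\}$. For $i=1,\dots,N$:

1. If $m\ne1$, overwrite $z_i$ with $\xi_i$. Evaluate all quantities below at the current $z$.
2. If $m=0$, credit $e_i$ and stay silent. If $m=1$, do nothing. If $m=2$, credit $a_i-a_{i-1}$ and take the action $(x_i,\boldsymbol r_i)$.
3. With probability $e_i/(b_{i-1}+e_i)$, apply the swap $0\leftrightarrow1$ to $m$.
4. With probability $x_i/(a_i-b_i)$, apply the swap $1\leftrightarrow2$ to $m$.

---

Both probabilities lie in $[0,1]$, the second by (3).

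**Lemma 2** *Algorithm 1 satisfies (4) and (5). After every step, $z$ has law $\mu$, and $m$ is uniform and independent of $z$.*

*Proof.* A credit or a transmission occurs only after $z_i$ has been set to $\xi_i$. So (4) follows from (2), (3) and $a_i\le B$. Also $\lambda_0\in\{0,b_0\}$.

Step 1 leaves the level unchanged. Put $y=b_{i-1}+e_i=b_i+x_i$. After Steps 2, 3 and 4, assign to the modes $(0,1,2)$ the respective levels

$$(e_i,\ b_{i-1},\ a_i-x_i),\qquad(0,\ y,\ a_i-x_i),\qquad(0,\ b_i,\ a_i).$$

The first triple lists the values of $\lambda_{i-1}+\hat e_i-\hat x_i$, and the last is (6).

In Step 3, mode 0 reaches level $y$ with probability $e_i/y$, so its mean level is $e_i$. Mode 1 has mean level $y-e_i=b_{i-1}$. In Step 4, mode 1 has mean level $b_i+x_i=y$, and mode 2 has mean level $a_i-x_i$. Both gambles are thus fair given $\mathcal D$ and all earlier coins. This proves (5).

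We prove the second assertion by induction. It holds initially. Before epoch $i$, the pair $(z,m)$ is independent of $\xi_i$. Replacing the $i$th coordinate of a $\mu$-distributed trace by an independent draw from $\mu_i$ preserves its law. Hence after Step 1, $z$ has law $\mu$ given each value of $m$. Given $z$, Steps 3 and 4 apply random permutations chosen independently of $m$, so $m$ stays uniform. ∎

**Theorem 1** *Assume independent epochs and one recorded trace. For every capacity $B$, initial charge $b_0$ and offline scheduler, there is a causal policy, not depending on $\mu$, with*

$$\mathbb E\,\boldsymbol r_i^{\rm on}=\tfrac13\,\mathbb E\,\boldsymbol r_i(\xi),\qquad i=1,\dots,N.$$

*If all $E_i$ are deterministic, or all $(\mathcal H_i,L_i)$ are deterministic, a corresponding variant achieves $1/2$ in place of $1/3$.*

*Proof.* At Step 2 we have $\hat{\boldsymbol r}_i=\mathbf 1\{m=2\}\,\boldsymbol r_i(z)$. Lemmas 1 and 2 give the first claim.

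For deterministic arrivals, draw $m$ uniformly from $\{1,2\}$, let mode 1 credit $e_i(z)$, and omit Step 3. The credit is admissible because $E_i(z)=E_i$, and it brings mode 1 to level $y$.

For deterministic channels and lengths, draw $m$ uniformly from $\{0,1\}$. Replace Step 4 by letting mode 1 take the action $(x_i(z),\boldsymbol r_i(z))$. The action is admissible because $\mathcal A(z_i)=\mathcal A(\xi_i)$, and it lowers the level from $y$ to $b_i(z)$.

In both cases the proof of Lemma 2 applies with two modes, one of which transmits. ∎

In particular, the policy earns one third of the expected benchmark of [4]. The proof uses only that the action sets are convex and contain $0$, so it applies to arbitrary concave rewards that vanish at zero.

### 3.3. Large Batteries

Now suppose that $E_i\le\bar E$ in all states and that $X<\infty$. Put $d=\bar E+X$.

Describe a schedule by its level sequence

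$$u=(u_0,\dots,u_{2N})=(b_0,\ b_0+e_1,\ b_1,\ b_1+e_2,\ \dots,\ b_N).$$

The offline problem is to maximize $\sum_t g_t(u_t-u_{t-1})$ subject to $u_0=b_0$ and $0\le u_t\le B$. Here $g_{2i-1}=0$ on $[0,E_i]$ and $g_{2i}(v)=f_i(-v)$ on $[-X,0]$, and both are $-\infty$ elsewhere. The maximizers form a nonempty compact convex set. The *optimal scheduler* selects the one of least Euclidean norm, together with actions attaining (1).

**Lemma 3** *If $z$ and $z'$ differ only in epoch $i$, the optimal scheduler satisfies $|b_{i-1}(z)-b_{i-1}(z')|\le d$.*

*Proof.* Let $u,u'$ be the two level sequences, and suppose that $u_{2i-2}-u'_{2i-2}>d$. Then $u_t>u'_t$ for $t=2i-2,\,2i-1,\,2i$. Let $I$ be the maximal interval containing these indices on which $u>u'$. It does not contain $0$.

For small $\epsilon>0$, the sequences $u-\epsilon\mathbf 1_I$ and $u'+\epsilon\mathbf 1_I$ stay in $[0,B]$. Only the increments entering and leaving $I$ change. They lie outside epoch $i$, so there the two problems share the same concave function $g_t$. At each such place the increments of $u$ and $u'$ are different, and they move toward each other by $\epsilon$.

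The sum of the two objectives therefore does not decrease, and both new sequences are optimal. But $u-\epsilon\mathbf 1_I$ has smaller norm than $u$, a contradiction. The other sign is symmetric. ∎

Mode 1 can now usually insert the real state itself, paying for the change of level from a reserve.

**Theorem 2** *Assume independent epochs, one recorded trace, $E_i\le\bar E$ and $X<\infty$. Let $d=\bar E+X$ and $b_0\ge d/2$. For the optimal scheduler there is a causal policy, not depending on $\mu$, with*

$$\mathbb E\,\boldsymbol r_i^{\rm on}=\Big(1+\sqrt{2d/b_0}\Big)^{-2}\,\mathbb E\,\boldsymbol r_i(\xi),\qquad i=1,\dots,N.$$

*Proof.* Put $S=\sqrt{2db_0}\ge d$. The modes $0,1,2$ now have levels

$$0,\qquad b_i(z)+s,\qquad a_i(z)+S,$$

where $s\in[0,S]$ is the reserve. We start from $z=\tilde\xi$ and maintain the following invariant:

- The trace $z$ has law $\mu$.
- Independently of $z$, the modes have probabilities $(d,S,d)/(S+2d)$.
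- Given $z$ and $m=1$, the reserve is uniform on $[0,S]$.

*Construction.* In epoch $i$, let $z'$ be $z$ with its $i$th coordinate replaced by $\xi_i$. For an ordered pair of traces define

$$\Delta(z,z')=b_{i-1}(z)-b_{i-1}(z'),\qquad\Omega(z,z')=\{s\in[0,S]:\ s+\Delta(z,z')\notin[0,S]\}.$$

By Lemma 3, the set $\Omega$ has length $\delta=|\Delta|\le d$, for either order of the pair. Apply one of the following rules, where $z$ and $z'$ always denote the current values.

(a) If $m=1$ and $s\notin\Omega(z,z')$, add $\Delta(z,z')$ to $s$ and then interchange $z$ and $z'$. This keeps the level unchanged. Credit $e_i(z)$ and take the action $(x_i(z),\boldsymbol r_i(z))$.

(b) If $m=1$ and $s\in\Omega(z,z')$, become *marked*.

(c) If $m\ne1$, interchange $z$ and $z'$. With probability $\delta/d$, become marked and draw $s$ uniformly from $\Omega(z,z')$. Mode 2 always credits $a_i(z)-a_{i-1}(z)$. If marked, mode 0 credits $e_i(z)$, and mode 2 takes the action $(x_i(z),\boldsymbol r_i(z))$.

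Finally, a marked transmitter performs Steps 3 and 4 of Algorithm 1 with $b_{i-1}+s$, $b_i+s$ and $a_i+S$ in place of $b_{i-1}$, $b_i$ and $a_i$. It then erases its mark.

*Feasibility.* Credits and actions occur only after the interchange, when $z_i=\xi_i$. The gambles are fair by the computation in Lemma 2. An unmarked transmitter reaches its prescribed level without gambling. Hence (4) and (5) hold with $B+S$ and $b_0+S$ in place of $B$ and $b_0$.

*Invariant.* At the start of the epoch, the pair $(z,z')$ is independent of the mode and the reserve. Its law $\nu$ is invariant under interchange. Consider the joint density of $(z,z',s)$ with respect to $\nu\otimes ds$ just before the gambles.

- Marked mode 1 has density $\mathbf 1_\Omega/(S+2d)$.
- Each of the marked modes 0 and 2 has density $\frac d{S+2d}\cdot\frac\delta d\cdot\frac{\mathbf 1_\Omega}\delta=\mathbf 1_\Omega/(S+2d)$. There is no marking when $\delta=0$.
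- Unmarked mode 1 has density $\mathbf 1_{[0,S]\setminus\Omega}/(S+2d)$. Indeed, $(z,z',s)\mapsto(z',z,s+\Delta(z,z'))$ is a measure-preserving involution of the set $\{s\in[0,S]\setminus\Omega\}$, as in a Metropolis update.

The three marked modes have equal densities, so the swaps preserve them. Mode 1 therefore ends with density $1/(S+2d)$ on all of $[0,S]$. Modes 0 and 2 each keep the measure $\frac d{S+2d}\,\nu$ on pairs. This proves the invariant.

*Throughput.* The action is taken by unmarked mode 1 and by marked mode 2. Given the final pair $(z,z')$, this happens with probability

$$\frac{(S-\delta)+\delta}{S+2d}=\frac S{S+2d}.$$

Now multiply all credits, actions and levels by $\gamma=b_0/(b_0+S)$. Since $b_0\le B$, we have $\gamma(B+S)\le B$, so Lemma 1 applies. The resulting fraction is $\gamma S/(S+2d)=(1+\sqrt{2d/b_0})^{-2}$. ∎

### 3.4. Implementation by Sampling

The average in Lemma 1 may involve exponentially many traces. It can be replaced by simulation when $\bar X=\min\{B,X\}$ is finite.

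Fix $\epsilon\in(0,1)$, and write $a_i=a_i(\xi)$. In epoch $i$, stay silent if $a_i=0$. Otherwise make

$$n_i=\Big\lceil\frac{2\bar X\ln(2/\epsilon)}{\epsilon^2a_i}\Big\rceil$$

runs of the virtual transmitter through epochs $1,\dots,i$, using the same data and fresh coins. Each run needs $O(i)$ offline calls. Request $1-\epsilon$ times the average of their last actions. Execute the request if the battery suffices, and stay silent otherwise.

**Proposition 1** *For the virtual transmitters of Theorems 1 and 2 with $\bar X<\infty$, this policy satisfies $\mathbb E[\boldsymbol r_i^{\rm on}\mid\mathcal D]\ge(1-\epsilon)^2\,\bar{\boldsymbol r}_i$.*

*Proof.* Fix $\mathcal D$ and $i$. If $a_i=0$ then $\bar{\boldsymbol r}_i=0$, so assume $a_i>0$. The requested energies $W_t$ are independent, with means $(1-\epsilon)\bar x_t$. Since $a_t$ is nondecreasing, each $W_t$ with $t\le i$ is a sum of independent terms in $[0,\kappa]$, where $\kappa=\epsilon^2a_i/(2\ln(2/\epsilon))$.

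Let $C_j=a_j+\sum_{t=j+1}^iE_t$, which is at least $a_i$. Lemma 1 gives $\sum_{t=j}^i\bar x_t\le C_j$. If request $i$ is refused, then $\sum_{t=j}^iW_t>C_j$ for some $j\le i$. To see this, take for $j$ the last epoch up to $i$ in which the battery was full after the arrival, or $j=1$ if there is none.

Put $\theta=\ln(1+\epsilon)$ and

$$M_j=\exp\Big(\frac1\kappa\sum_{t=j}^i\big(\theta W_t-\epsilon(1-\epsilon)\bar x_t\big)\Big).$$

Condition on any one run of epoch $i$. Since $e^{\theta v/\kappa}\le1+\epsilon v/\kappa$ on $[0,\kappa]$, the sequence $M_i,M_{i-1},\dots,M_1$ is a supermartingale with initial mean at most $e^\theta\le2$.

Since $\theta-\epsilon(1-\epsilon)\ge\epsilon^2/2$, a refusal forces $M_j\ge\exp(\epsilon^2a_i/(2\kappa))=2/\epsilon$ for some $j$. By the maximal inequality, this has conditional probability at most $\epsilon$. Summing the contributions of the $n_i$ runs proves the claim. ∎

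## 4. NETWORKS WITH SEPARATE BATTERIES

Consider $J$ centrally scheduled transmitters with finite capacities $B_j$. The state $\xi_i$ now includes all their arrivals and channels. A joint action is $(x_j,\boldsymbol r_j)_{j\le J}$, and each battery obeys the energy constraints in (2). We assume:

> **(S)** The joint action set is convex, and replacing any component $(x_j,\boldsymbol r_j)$ of a feasible action by $0$ keeps it feasible.

With time sharing, (S) holds for the MIMO multi-access channel with individual circuit powers. It also holds for interfering broadcast cells that treat one another as noise. Under (S), each component of an action may be scaled by its own factor in $[0,1]$.

Algorithm 1 does not extend directly, because different batteries would need different traces. Following [17, 18], we instead use fresh traces shared by all batteries. A *reshuffle* in epoch $i$ is a trace whose coordinate $t<i$ is $\xi_t$ or $\tilde\xi_t$ according to a fresh fair coin, and whose coordinates $t\ge i$ are those of $\tilde\xi$. The products of geometric length below are a standard device for estimating reciprocals without bias.

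---

**Algorithm 2** Network policy

Set $q_j=(1+b_{j,0}/B_j)/3$ for all $j$. For $i=1,\dots,N$:

1. Draw $T\ge0$ with $\Pr(T=t)=2^{-t-1}$, and draw independent reshuffles $z^0,\dots,z^T$. Overwrite $z^0_i$ with $\xi_i$.
2. For each $j$, put $y_{j,\tau}=b_{j,i-1}(z^\tau)/B_j$ and
$$\phi_j=q_j\prod_{\tau=1}^T(1-y_{j,\tau}),\qquad\psi_j=(1-q_j)\prod_{\tau=1}^Ty_{j,\tau}.$$
3. Transmitter $j$ takes the action $\phi_j\cdot\big(x_{j,i}(z^0),\ \boldsymbol r_{j,i}(z^0)\big)$.
4. Update $q_j\leftarrow q_j+\big(\psi_j\,e_{j,i}(z^0)-\phi_j\,x_{j,i}(z^0)\big)/B_j$.

---

**Theorem 3** *Assume independent epochs, one recorded trace and (S). Let $B_j<\infty$ and $b_{j,0}\ge B_j/2$ for all $j$. For every offline scheduler, Algorithm 2 is a causal policy with*

$$\mathbb E\,\boldsymbol r^{\rm on}_{j,i}=\tfrac13\,\mathbb E\,\boldsymbol r_{j,i}(\xi)\qquad\text{for all }j,i.$$

*Its expected number of offline calls is two per epoch, for every $J$.*

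*Proof.* Fix $j$ and drop it from the notation.

*Feasibility.* Suppose that $q\in[0,1]$. Since $e_i,x_i\le B$, we have $\psi e_i\le(1-q)B$ and $\phi x_i\le qB$, so $q$ stays in $[0,1]$. Also $\psi e_i(z^0)\le E_i$, and the joint action is feasible by (S). Hence $qB$ is the level of a schedule. It starts at $(B+b_0)/3\le b_0$, so the real battery can execute it.

*Invariant.* Let $\mathcal G_i$ be generated by the unordered pairs $\{\xi_t,\tilde\xi_t\}$ for $t<i$ and by $\tilde\xi_t$ for $t\ge i$. Put $p_i=\mathbb E[b_{i-1}(\tilde\xi)\mid\mathcal G_i]/B$. We claim that at the start of epoch $i$,

$$\mathbb E[q\mid\mathcal G_i]=\frac{1+p_i}3.\tag{7}$$

This holds for $i=1$. Assume it for $i$, and let $\mathcal G_i^+$ be generated by $\mathcal G_i$ and $\xi_i$. The state $\xi_i$ is independent of the record, the past states and the past coins. So both (7) and the definition of $p_i$ remain valid with $\mathcal G_i^+$.

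Given all data and all earlier coins, the law of $(T,z^0,\dots,z^T)$ depends only on $\mathcal G_i^+$. These variables are therefore independent of $q$ given $\mathcal G_i^+$. Each $z^\tau$ with $\tau\ge1$ has the conditional law of $\tilde\xi$, so $y_\tau$ has conditional mean $p_i$. It follows that

$$\mathbb E[\phi\mid\mathcal G_i^+,z^0]=\frac{1+p_i}3\sum_{t\ge0}\frac{(1-p_i)^t}{2^{t+1}}=\frac13,\qquad\mathbb E[\psi\mid\mathcal G_i^+,z^0]=\frac{2-p_i}3\sum_{t\ge0}\frac{p_i^{\,t}}{2^{t+1}}=\frac13.\tag{8}$$

The updated value $q'$ thus satisfies

$$\mathbb E[q'\mid\mathcal G_i^+]=\frac13+\frac1{3B}\,\mathbb E\big[b_{i-1}(\tilde\xi)+e_i(z^0)-x_i(z^0)\ \big|\ \mathcal G_i^+\big].$$

Now condition on $\mathcal G_{i+1}\subseteq\mathcal G_i^+$. Given $\mathcal G_{i+1}$, the traces $z^0$ and $\tilde\xi$ have the same law. Each takes an independent uniform member of each of the first $i$ pairs, and they agree afterwards. We may therefore replace $z^0$ by $\tilde\xi$ in the last two terms. Since $b_{i-1}+e_i-x_i=b_i$, this gives (7) for $i+1$.

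*Throughput.* The same observation shows that $z^0$ has law $\mu$. By (8), $\mathbb E[\phi\,\boldsymbol r_i(z^0)]=\frac13\mathbb E\,\boldsymbol r_i(\xi)$. Finally, the number of offline calls is $T+1$, which has mean 2. ∎

With $J=1$, this is an exact and efficient one-third policy for the system of [4] whenever the battery starts at least half full.

## 5. WORST-CASE EXAMPLES

Circuit power makes the extremal examples exactly linear. Take one user with unit weight, one antenna at each end, and channel gain $h$. By (1), for $x\le\alpha L_i$ the throughput is $\eta x$, where

$$\eta=\max_{P\ge0}\frac{\log(1+|h|^2P)}{P+\alpha}.$$

The efficiency $\eta$ is continuous in $|h|$, vanishes at $0$ and is unbounded, so it takes every value in $[0,\infty)$. With $L_i\ge B/\alpha$ we can thus prescribe any linear rewards. The examples embed in any MIMO broadcast channel by setting the other channel entries to zero.

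**Theorem 4** *Fix $\alpha>0$. The following bounds hold for independent epochs and for all causal policies, including those that know $\mu$.*

*(i) For every finite $B$, every $b_0\le B$ and every $\epsilon>0$, there is an instance with $X=\infty$ in which no policy earns more than a fraction $1/3+\epsilon$ of the expected offline optimum. The same holds with $1/2+\epsilon$ for deterministic arrivals, and also for deterministic channels and lengths.*

*(ii) For every integer $k\ge1$, there is an instance as in Theorem 2 with $b_0=kd$ in which no policy earns more than a fraction $1-1/(8\sqrt k)$.*

*Proof.* (i) Measure energy in units of $B$. Fix $\beta\in(0,1)$, $\delta\in(0,1]$ and $n\ge1$. There are $n+1$ epochs.

- The first arrival is $E_1=1$, which fills the battery.
- For $2\le i\le n$, the arrival is $1$ with probability $1-\beta$ and $0$ otherwise.
- For $i\le n$, the efficiency is $\eta_i=\beta^{n-i}$.
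- Epoch $n+1$ has no arrival. Its efficiency is $1/\delta$ with probability $\delta$ and $0$ otherwise.

Let $V_i(b)$ be the best expected causal throughput after epoch $i$, when $b$ remains in the battery. We claim that

$$V_i(b)=1-\beta^{n-i}(1-b),\qquad1\le i\le n.$$

This holds for $i=n$, since $V_n(b)=b$. Suppose it holds for $i$, and let $y$ be available in epoch $i$. Every choice of $x\in[0,y]$ then gives

$$\eta_ix+V_i(y-x)=1-\beta^{n-i}(1-y).$$

For $i\ge2$, we have $y=1$ with probability $1-\beta$ and $y=b$ otherwise, which gives the claim for $i-1$. In epoch 1 we have $y=1$, so the best causal throughput is $1$. The recorded trace and the coins are independent of $\xi$ and cannot improve on it.

An offline transmitter can empty the battery in each epoch $i<n$ for which $E_{i+1}=1$, and stay silent in the other epochs $i<n$. Its battery is then full in epoch $n$, and it spends this charge in the better of the last two epochs. It earns

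$$\sum_{i=1}^{n-1}(1-\beta)\beta^{n-i}+(2-\delta)=2-\delta+\beta-\beta^n.$$

This approaches $3$ when $n\to\infty$, then $\beta\to1$ and $\delta\to0$.

With $\delta=1$ the channels are deterministic, and the expression approaches $2$. With $n=1$ the arrivals are deterministic, and we recover the classical prophet example with value $2-\delta$.

(ii) We use a binomial example of the kind familiar from $k$-unit prophet inequalities [19]. Take $X=d=1$, no arrivals, and $b_0=B=k$. The first $k$ epochs have efficiency $1$. Each of the next $2k$ epochs has efficiency $2$ or $0$ with equal probability. Let $Z$ count the epochs of efficiency $2$, and put

$$D=\mathbb E|Z-k|=k\binom{2k}k4^{-k}\ge\frac{\sqrt k}2.$$

The offline optimum has mean $k+\mathbb E\min\{k,Z\}=2k-D/2$.

A causal policy keeps some amount $v$, independent of $Z$, for the second phase. Given $v$, it earns at most

$$k-v+2\,\mathbb E\min\{v,Z\}=2k-\mathbb E|Z-v|\le2k-D,$$

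because $k$ is a median of $Z$. The ratio is at most $1-D/(4k)\le1-1/(8\sqrt k)$. ∎

## 6. CONCLUSIONS

For independent epochs, the fraction of the offline broadcasting benchmark that can be guaranteed causally is exactly one third. One recorded trace and an offline scheduler suffice to attain it, from any initial charge. With bounded harvest and consumption per epoch, the worst-case loss is of order $\sqrt{d/b_0}$ for large $b_0/d$. Networks satisfying (S) keep the constant one third when their finite batteries start at least half full. We have not determined the constant for networks that start empty, and we make no claim for states that are correlated across epochs.
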